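# The smallest complementarity block in SDCMPCC reformulations and application to rank optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sets can be modeled by linear matrix inequalities together with one semidefinite cone complementarity (SDCC) constraint of order $k\ge2$. They are exactly the unions of semialgebraic families of spectrahedral shadows with at most $\lfloor k^2/4\rfloor$ parameters. Second-order tangent sets give a further sharp obstruction when the formulation must satisfy the metric subregularity constraint qualification. A direct product theorem shows that the $n\times n$ copositive and completely positive cones, although convex, need a block whose order is linear in $n$. As an application, we prove that the rank function on the semidefinite cone of order $n$ needs a block of order exactly $n$, while the constraint $\operatorname{rank}X\le r$ on $m\times n$ matrices, $r<m\le n$, needs order exactly $\lceil2\sqrt{r(m-r)}\rceil$. For $r\le m/2$, requiring subregularity changes the latter to $\sqrt{rn}$, up to a constant factor.

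## 1 Introduction

Throughout, $\mathbb X$ is a finite dimensional Euclidean space, $\mathbb S^k$ is the space of real symmetric $k\times k$ matrices with the trace inner product, and $\mathbb S^k_+$ and $\mathbb S^k_-$ are its positive and negative semidefinite cones. The SDCC set of order $k$ is
$$\Omega_k:=\{(X,Y)\in\mathbb S^k_+\times\mathbb S^k_-\mid\langle X,Y\rangle=0\}.$$
We consider mathematical programs with SDCC constraints (SDCMPCCs) whose feasible set is
$$\mathcal S=\{(x,z)\in\mathbb X\times\mathbb R^l\mid h(x,z)\in\mathbb S^N_+,\ \Theta(x,z)\in\Omega_k\},\tag{1}$$
with $h$ and $\Theta$ affine. All the nonconvexity lies in the complementarity block. If $S$ is the projection of $\mathcal S$ onto $\mathbb X$, we call (1) a *$k$-representation* of $S$. We write $\operatorname{cb}(S)$ for the least such $k$, with no restriction on $l$ and $N$. Thus $\operatorname{cb}(S)=0$ means that $S$ is a spectrahedral shadow.

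First-order optimality conditions for SDCMPCCs were obtained in [6, 25]. Liu and Pan [14] computed the second-order tangent set to $\Omega_k$ and derived second-order conditions under a metric subregularity constraint qualification (CQ). Their application writes the rank function on $\mathbb S^n_+$ in the form (1) with $k=n$. The rank reformulations in [2, 24] likewise use a block, or a projector, at least as large as one side of the matrix. The order matters, since projection onto $\Omega_k$ is NP-hard when $k$ is part of the input [9]. This raises three questions. Is a block of order $n$ necessary? What exactly can a block of order $k$ express? Does the answer change if the CQ of [14] must hold?

For integer variables and scalar complementarity, representability has been studied in [1, 10, 15]. In particular, Lubin, Vielma and Zadik [15] showed that rank constraints have no mixed-integer convex formulation. For $k=0$, Scheiderer [23] found convex semialgebraic sets that are not shadows, and Bodirsky, Kummer and Thom [4] proved that the copositive cone of order at least five is one. We know of no earlier characterization for $k\ge2$, and of no lower bound on $k$ that grows with the dimension.

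Let $\nu(S)$ be the least dimension of a semialgebraic family of shadows with union $S$. Our main result, Theorem 3.1, gives
$$\operatorname{cb}(S)=\big\lceil2\sqrt{\nu(S)}\,\big\rceil\qquad\text{whenever }\nu(S)\ge1.\tag{2}$$
No closedness or boundedness is assumed. In Section 4 we show that the block must always account for the *index* of the curvature of $S$, and that under the CQ it must account for the whole *rank* of the curvature. In Section 5 we prove that $\nu(C^m)\ge m$ for every compact convex semialgebraic set $C$ that is not a shadow. This turns the nonrepresentability theorem of [4] into a lower bound on $k$ of optimal order. Section 6 treats rank. For example, the $2\times n$ matrices of rank at most one have a $2$-representation for every $n$, but each representation satisfying the CQ has $k>\sqrt{2n}-1$.

These results concern modeling power. A small block does not by itself make a problem easy, since one concave direction already causes NP-hardness [21].

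## 2 Notation and preliminaries

We write $I$ for an identity matrix, $e$ for a vector of ones, and LMI for linear matrix inequality. Linear equations and inequalities count as LMIs, and several LMIs are combined block diagonally. Note that $XY=0$ for $(X,Y)\in\Omega_k$.

A *pencil of order $N$* is an affine map $L:\mathbb X\times\mathbb R^l\to\mathbb S^N$. Its *shadow* is
$$\operatorname{Sh}(L):=\{x\mid L(x,z)\succeq0\text{ for some }z\}.$$
For fixed $l$ and $N$, the pencils form a finite dimensional vector space. The conic hull of a shadow and the dual cone of a shadow are shadows [19].

**Definition 2.1.** For a nonempty semialgebraic set $S\subseteq\mathbb X$, let $\nu(S)$ be the least dimension of a semialgebraic set $\mathcal U$ of pencils, with common $l$ and $N$, such that $S=\bigcup_{L\in\mathcal U}\operatorname{Sh}(L)$.

Covering $S$ by its points gives $\nu(S)\le\dim S$.

**Definition 2.2.** The representation (1) is *subregular* if for every $\bar w\in\mathcal S$ there is $\kappa>0$ such that, for all $w$ near $\bar w$,
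$$\operatorname{dist}(w,\mathcal S)\le\kappa\big[\operatorname{dist}(h(w),\mathbb S^N_+)+\operatorname{dist}(\Theta(w),\Omega_k)\big].$$
We write $\operatorname{cb}_{\rm sr}(S)$ for the least order of a subregular representation of $S$.

This is the CQ of [14, Theorem 5.1], imposed at every feasible point.

Semialgebraic maps are not assumed to be continuous. Besides quantifier elimination, we use the following standard facts; see [3, 7] for the first three and [22] for the last.

- **(F1)** Semialgebraic maps do not increase dimension. Every semialgebraic set is a finite disjoint union of sets semialgebraically homeomorphic to open cubes. Hence, for $q\ge1$, a set of dimension at most $q$ is a semialgebraic image of a subset of $\mathbb R^q$.
- **(F2)** A semialgebraic surjection has a semialgebraic section. A semialgebraic map on an open set is $C^2$ on a dense open subset.
- **(F3)** (Thom's lemma.) Prescribe a sign in $\{-,0,+\}$ for a univariate polynomial and for each of its derivatives. If the solution set is nonempty, it is a point or an open interval, and relaxing the strict inequalities gives its closure.
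- **(F4)** Any $J$ polynomials of degree at most $D$ in $q$ variables realize $O(J^q)$ sign vectors, with a constant depending only on $q$ and $D$.

Part (ii) of the next lemma is a dimensional form of the midpoint lemma of [15].

**Lemma 2.1.** *Let $S$ be a nonempty semialgebraic set.*

*(i) Affine images, affine preimages and intersections with a shadow do not increase $\nu$.*

*(ii) If $E\subseteq S$ is semialgebraic and $\frac12(x+x')\notin S$ for all distinct $x,x'\in E$, then $\nu(S)\ge\dim E$.*

**Proof:** Each operation in (i) acts on pencils by a fixed affine map, so (F1) applies. In (ii), each $\operatorname{Sh}(L)$ with $L\in\mathcal U$ is a convex subset of $S$, so it contains at most one point of $E$. Sending $L$ to that point maps a subset of $\mathcal U$ semialgebraically onto $E$. □

## 3 Sets representable with one SDCC constraint

We first show that LMIs with semialgebraic coefficients reduce to LMIs with polynomial coefficients. We then use the complementarity block to make the coefficients constant. Both steps rest on the following observation.

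**Lemma 3.1.** *For real $a,y,w$, we have $w=ay$ if and only if there is $s\in\mathbb R$ with*
$$\begin{bmatrix}1&a&y\\a&a^2&w\\y&w&s\end{bmatrix}\succeq0.$$

**Proof:** The quadratic form vanishes at $(-a,1,0)$. If the matrix is positive semidefinite, this vector lies in its kernel, and the last row gives $w=ay$. Conversely, take $s=y^2$. □

Call $G\subseteq\mathbb R^q\times\mathbb R^m$ a *polynomial family* if
$$G=\{(u,y)\mid L(u;y,z)\succeq0\text{ for some }z\},$$
where $L$ is affine in $(y,z)$ with coefficients polynomial in $u$. The *base* of $G$ is its projection onto $\mathbb R^q$.

This class is closed under conjunction and under projecting out variables other than $u$. Polynomial sign conditions on $u$ may be imposed, because $g(u)>0$ if and only if $\left[\begin{smallmatrix}g(u)&1\\1&z\end{smallmatrix}\right]\succeq0$ for some $z$. The next proof uses the homogenization of Netzer and Sinn [20].

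**Lemma 3.2.** *A finite union of polynomial families $G_i$ with pairwise disjoint bases is a polynomial family.*

**Proof:** Let $G_i$ be described by $A_i(u)+B_i(u;y,z)\succeq0$, with $B_i$ linear in $(y,z)$. Consider the system
$$y=\sum_iy_i,\quad\sum_i\lambda_i=1,\quad\lambda_iA_i(u)+B_i(u;y_i,z_i)\succeq0,\quad\begin{bmatrix}\lambda_i&y_i^{\mathsf T}\\y_i&s_iI\end{bmatrix}\succeq0.$$
A point of $G_j$ extends to a solution with $\lambda_j=1$ and all variables with index $i\ne j$ equal to zero.

Conversely, every solution has $\lambda_i\ge0$. If $\lambda_i=0$ then $y_i=0$. If $\lambda_i>0$ then $(u,y_i/\lambda_i)\in G_i$. Since the bases are disjoint, exactly one $\lambda_i$ is positive. It equals $1$, and $(u,y)\in G_i$. □

**Proposition 3.1.** *Let $V\subseteq\mathbb R^q$ and let $\phi:V\to\mathbb R$ be semialgebraic. Then $\{(u,y,w)\mid u\in V,\ w=\phi(u)y\}$ is a polynomial family.*

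**Proof:** **Step 1: isolating a root.** Describe the graph of $\phi$ by sign conditions on finitely many polynomials $p(u,\tau)$. For each $u\in V$, one of them is nonzero as a polynomial in $\tau$ and vanishes at $\tau=\phi(u)$. Otherwise the fibre of the graph over $u$ would contain an interval.

Partition $V$ according to the first such $p$, its degree $m\ge1$ in $\tau$, and the signs $\varepsilon_j$ of $\partial_\tau^jp(u,\phi(u))$ for $0\le j\le m$. Refine this finite semialgebraic partition so that each piece is given by a conjunction of polynomial sign conditions. By Lemma 3.2 we may assume that $V$ is one piece. We discard the terms of $p$ of degree above $m$ in $\tau$, which vanish on $V$.

Let $\mathcal G$ consist of $\varepsilon_j\partial_\tau^jp$ for $\varepsilon_j\ne0$ and of $\pm\partial_\tau^jp$ for $\varepsilon_j=0$. Since $\varepsilon_0=0$, (F3) gives
$$\{b\in\mathbb R\mid g(u,b)\ge0\ \text{for all }g\in\mathcal G\}=\{\phi(u)\}\qquad(u\in V).\tag{3}$$

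**Step 2: representing $\phi$ and $\phi^2$.** We use the moment description of real roots (compare [13]). Take as unknown a linear functional $\ell$ on the polynomials in $\tau$ of degree at most $3m$. Impose $u\in V$ and
$$\begin{gathered}\ell(1)=1,\qquad\ell(\tau^ip(u,\tau))=0\quad(0\le i\le2m),\\ \big[\ell(\tau^{i+j}g(u,\tau))\big]_{0\le i,j<m}\succeq0\quad(g\in\mathcal G\cup\{1\}).\end{gathered}\tag{4}$$
These are LMIs in $\ell$ with coefficients polynomial in $u$. Evaluation at $\phi(u)$ satisfies them, and we claim that it is the only solution.

The equations in (4) show that $\ell$ is induced by a functional on $\mathcal A:=\mathbb R[\tau]/(p(u,\cdot))$. Each element of $\mathcal A$ has a representative of degree less than $m$. Therefore $\ell(gf^2)\ge0$ for all $f\in\mathcal A$ and $g\in\mathcal G\cup\{1\}$.

By the Cauchy–Schwarz inequality, $\mathcal J:=\{f\mid\ell(f^2)=0\}$ equals $\{f\mid\ell(f\mathcal A)=0\}$, so it is an ideal. On $\mathcal A/\mathcal J$, multiplication by $\tau$ is self-adjoint for the inner product $\ell(f_1f_2)$. The spectral theorem gives distinct reals $b_i$ and weights $c_i>0$ with $\sum_ic_i=1$ such that $\ell(f)=\sum_ic_if(b_i)$ for all polynomials $f$.

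Apply $\ell(gf^2)\ge0$ to the Lagrange interpolation polynomials of the $b_i$. This gives $g(u,b_i)\ge0$ for all $g\in\mathcal G$. By (3), every $b_i$ equals $\phi(u)$, which proves the claim.

**Step 3: multiplying.** We now have $\ell(\tau)=\phi(u)$ and $\ell(\tau^2)=\phi(u)^2$. Append the LMI of Lemma 3.1 with these two unknowns in place of $a$ and $a^2$. □

**Lemma 3.3.** *Let $k=a+b$ with $a,b\ge1$. For $U\in\mathbb R^{b\times a}$, $M\in\mathbb S^b$ and $M'\in\mathbb S^a$, put*
$$X=\begin{bmatrix}I&U^{\mathsf T}\\U&M\end{bmatrix},\qquad Y=\begin{bmatrix}-M'&U^{\mathsf T}\\U&-I\end{bmatrix}.\tag{5}$$
*Then $(X,Y)\in\Omega_k$ if and only if $M=UU^{\mathsf T}$ and $M'=U^{\mathsf T}U$.*

**Proof:** We have
$$XY=\begin{bmatrix}U^{\mathsf T}U-M'&0\\MU-UM'&UU^{\mathsf T}-M\end{bmatrix}.\tag{6}$$
So the two equations are equivalent to $XY=0$. By Schur complements, they also imply $X\succeq0$ and $Y\preceq0$. □

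**Theorem 3.1.** *Let $S\subseteq\mathbb X$ be nonempty, let $k\ge2$, and put $q=\lfloor k^2/4\rfloor$. The following are equivalent:*

*(i) $S$ has a $k$-representation;*

*(ii) $S$ is semialgebraic and $\nu(S)\le q$;*

*(iii) there is a shadow $D\subseteq\mathbb X\times\mathbb R^q\times\mathbb R$ with $S=\{x\mid(x,u,\|u\|^2)\in D\text{ for some }u\}$.*

**Proof:** (i)⇒(ii). A pair $(X,Y)$ lies in $\Omega_k$ if and only if, for some orthogonal projector $P$,
$$X\succeq0,\qquad Y\preceq0,\qquad(I-P)X=0,\qquad PY=0.$$
Substituting this into (1) gives a pencil that depends affinely on $P$, and the shadows of these pencils have union $S$. The projectors of rank $r$ form a manifold of dimension $r(k-r)\le q$.

(ii)⇒(iii). By (F1), $S=\bigcup_{u\in V}\operatorname{Sh}(L_u)$, where $V\subseteq\mathbb R^q$ and the coefficients of $L_u$ are semialgebraic functions of $u$. In $L_u(x,z)\succeq0$, replace each product of a coefficient with a variable, or with the constant $1$, by a new variable. Proposition 3.1 then shows that
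$$G:=\{(u,x)\mid u\in V,\ x\in\operatorname{Sh}(L_u)\}$$
is a polynomial family. Its projection onto $\mathbb X$ is $S$.

Introduce variables $t,t_1,\dots,t_q$ subject to
$$\begin{bmatrix}1&u_i\\u_i&t_i\end{bmatrix}\succeq0\quad(1\le i\le q),\qquad\sum_it_i=t.$$
When $t=\|u\|^2$, these constraints say exactly that $t_i=u_i^2$ for all $i$.

Up to a constant factor, every term in a description of $G$ is a monomial in $u$ times a variable or $1$. Build each term one factor $u_i$ at a time, using Lemma 3.1 with $(u_i,t_i)$ in place of $(a,a^2)$. The resulting LMIs have constant coefficients, and their shadow in $(x,u,t)$ is the required set $D$.

(iii)⇒(i). Take $a=\lfloor k/2\rfloor$ and $b=\lceil k/2\rceil$, so that $ab=q$. Arrange the entries of $u$ as $U\in\mathbb R^{b\times a}$. Require that the pair (5) lie in $\Omega_k$ and that $(x,u,\operatorname{tr}M)\in D$. By Lemma 3.3, $\operatorname{tr}M=\|u\|^2$. □

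The implication (i)⇒(ii) also holds for $k\le1$, where $q=0$. Since $\lfloor k^2/4\rfloor\ge\nu$ is equivalent to $k\ge2\sqrt\nu$, formula (2) follows.

**Corollary 3.1.** *(i) Every nonempty semialgebraic set $S$ satisfies $\operatorname{cb}(S)\le\max\{2,\lceil2\sqrt{\dim S}\rceil\}$.*

*(ii) If some $k_i\ge2$, then*
$$\operatorname{cb}(\Omega_{k_1}\times\dots\times\Omega_{k_p})=\Big\lceil2\sqrt{\textstyle\sum_i\lfloor k_i^2/4\rfloor}\,\Big\rceil.$$
*In particular, $\operatorname{cb}(\Omega_k)=k$ for $k\ge2$.*

**Proof:** Part (i) follows from $\nu(S)\le\dim S$. In (ii), one projector for each factor gives $\nu\le\sum_i\lfloor k_i^2/4\rfloor$. For the reverse inequality, apply Lemma 2.1(ii) to the tuples $(P_i,P_i-I)_i$, where $P_i$ is an orthogonal projector of rank $\lfloor k_i/2\rfloor$. Their midpoints lie outside the product, because any two orthogonal projectors satisfy
$$\langle P+P',P+P'-2I\rangle=-\|P-P'\|_F^2.$$
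Now use (2). □

Thus several blocks can be merged into one of order at most $\lceil(\sum_ik_i^2)^{1/2}\rceil$, whereas block diagonal merging gives $\sum_ik_i$. Scalar complementarity constraints are absorbed at no cost.

**Remark 3.1.** Theorem 3.1 also characterizes the sets representable by LMIs and one $k\times k$ orthogonal projector, the semidefinite case of the framework of [2]. Indeed, $P\in\mathbb S^k$ is a projector if and only if $(P,P-I)\in\Omega_k$. Conversely, for a projector $P$, the equation $(I-P)X=0$ holds if and only if $\left[\begin{smallmatrix}P&X\\X&W\end{smallmatrix}\right]\succeq0$ for some $W$, and similarly for $PY=0$.

## 4 Second-order lower bounds and the subregularity CQ

Suppose that a semialgebraic set $S$ coincides near $\bar x$ with a $C^2$ submanifold $\mathcal M$, whose tangent space at $\bar x$ is $T$. Locally $\mathcal M=\{\bar x+\xi+f(\xi)\}$, where $f$ is a semialgebraic $C^2$ map from a ball in $T$ to $T^\perp$, with $f(0)=0$ and $f'(0)=0$. The second-order tangent sets are
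$$\mathcal T^2_S(\bar x;d)=\mathrm{II}(d,d)+T\qquad(d\in T),$$
where $\mathrm{II}:=\nabla^2f(0)$ is the second fundamental form. A $C^2$ curve $c$ in $\mathcal M$ with $c(0)=\bar x$ and $c'(0)=d$ has $c''(0)\in\mathcal T^2_S(\bar x;d)$. Hence
$$\operatorname{dist}\big(\tfrac12(c(t)+c(-t)),\mathcal M\big)=\tfrac12t^2\|\mathrm{II}(d,d)\|+o(t^2).\tag{7}$$

Let $\operatorname{ind}(S,\bar x)$ be the largest number of positive eigenvalues of $\langle v,\mathrm{II}(\cdot,\cdot)\rangle$ over $v\in T^\perp$. Let $\operatorname{rk}(S,\bar x)$ be the codimension in $T$ of $\ker\mathrm{II}:=\{d\mid\mathrm{II}(d,\cdot)=0\}$. Our use of this rank is in the spirit of the Hessian bound for determinantal complexity [17].

**Theorem 4.1.** *Let $S$ and $\bar x$ be as above, and let $k\ge2$.*

*(i) If $S$ has a $k$-representation, then $\operatorname{ind}(S,\bar x)\le\lfloor k^2/4\rfloor$.*

*(ii) If $S$ has a subregular $k$-representation, then $\operatorname{rk}(S,\bar x)\le\frac12k(k+1)-1$.*

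*Both bounds are attained by $S=\Omega_k$.*

**Proof:** (i) Let $\langle v,\mathrm{II}\rangle$ be positive definite on a subspace $T_0\subseteq T$. Then $\langle v,f\rangle$ is strictly convex on a small ball in $T_0$. Let $E$ be the part of $\mathcal M$ over that ball. The midpoint of two distinct points of $E$ is near $\bar x$ and off $\mathcal M$, so it is not in $S$. Lemma 2.1(ii) and Theorem 3.1 give $\dim T_0\le\lfloor k^2/4\rfloor$.

(ii) **Step 1: a smooth lifting.** Let $\Omega^{r,s}$ be the set of pairs in $\Omega_k$ with ranks $r$ and $s$. It is an orbit of the action $(X,Y)\mapsto(gXg^{\mathsf T},g^{-\mathsf T}Yg^{-1})$ of $GL_k(\mathbb R)$. As a semialgebraic orbit, it is an embedded submanifold. Its dimension is at most $\frac12k(k+1)$, because $(X,Y)\mapsto X+Y$ is injective on $\Omega_k$. It is also a cone, so its tangent space is constant along rays, and the radial direction lies in the kernel of its second fundamental form $\mathrm{II}'$. Therefore $\mathrm{II}'$ has rank at most $\frac12k(k+1)-1$.

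Let $\pi$ be the projection onto $\mathbb X$. By (F2), near $\bar x$ there is a semialgebraic map $\zeta:\mathcal M\to\mathcal S$ with $\pi\circ\zeta=\mathrm{id}$. On a dense open subset, $\zeta$ is $C^2$ and the ranks of both components of $\Theta\circ\zeta$ are locally constant. Since $\operatorname{rk}(S,\cdot)$ is lower semicontinuous on $\mathcal M$, we may move $\bar x$ into this subset. Then $\Theta\circ\zeta$ maps a neighborhood of $\bar x$ in $\mathcal M$ into one $\Omega^{r,s}$. Let $A$ be its derivative at $\bar x$.

**Step 2: comparing curvatures.** For $d\in T$, take a curve $c$ as in (7), and put
$$\mu(t):=\tfrac12\big[\zeta(c(t))+\zeta(c(-t))\big].$$
By convexity, $h(\mu(t))\succeq0$. Subregularity at $\zeta(\bar x)$ gives, for small $t$,
$$\operatorname{dist}(\pi\mu(t),S)\le\operatorname{dist}(\mu(t),\mathcal S)\le\kappa\operatorname{dist}(\Theta(\mu(t)),\Omega^{r,s}).$$
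Since $\Theta$ is affine, (7) applies to both ends, with the curves $c$ and $\Theta\circ\zeta\circ c$. We obtain
$$\|\mathrm{II}(d,d)\|\le\kappa\|\mathrm{II}'(Ad,Ad)\|\qquad\text{for all }d\in T.$$

Suppose that $Ad_0\in\ker\mathrm{II}'$. Replacing $d$ by $d+\lambda d_0$ leaves the right side unchanged. The polynomial $\lambda\mapsto\mathrm{II}(d+\lambda d_0,d+\lambda d_0)$ is then bounded, hence constant, for every $d$. So $d_0\in\ker\mathrm{II}$. It follows that the rank of $\mathrm{II}$ is at most that of $\mathrm{II}'$, which proves (ii).

**Sharpness.** The representation of $\Omega_k$ with $\Theta=\mathrm{id}$ and $h=0$ is subregular. Let $a=\lfloor k/2\rfloor$ and $b=\lceil k/2\rceil$. Near $(\operatorname{Diag}(I_a,0),\operatorname{Diag}(0,-I_b))$, the set $\Omega_k$ is parametrized by small $(U,F,G)\in\mathbb R^{b\times a}\times\mathbb S^a\times\mathbb S^b$ through
$$X=\begin{bmatrix}I\\U\end{bmatrix}(I+F)\begin{bmatrix}I&U^{\mathsf T}\end{bmatrix},\qquad Y=-\begin{bmatrix}-U^{\mathsf T}\\I\end{bmatrix}(I+G)\begin{bmatrix}-U&I\end{bmatrix}.$$
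The tangent space has dimension $\frac12k(k+1)$ and is the common kernel of $X_{22}$, $-Y_{11}$ and $X_{21}-Y_{21}$. The quadratic parts of these three functions are
$$UU^{\mathsf T},\qquad U^{\mathsf T}U,\qquad UF-GU.$$
They give $\mathrm{II}$ up to a linear isomorphism of $T^\perp$; compare [14, Theorem 4.1].

The form $\operatorname{tr}(UU^{\mathsf T})$ has $ab=\lfloor k^2/4\rfloor$ positive eigenvalues. A vector $(U,F,G)\in\ker\mathrm{II}$ has $U=0$ and $U'F=GU'$ for all $U'$. So $\ker\mathrm{II}$ is the line spanned by $(0,I,I)$. □

## 5 Convex sets that require a large block

The midpoint argument says nothing about convex sets. For these we use the following theorem. The *dual shatter function* of a family of sets assigns to $J$ the largest number of nonempty cells in a Venn diagram of $J$ members.

**Lemma 5.1** (Matoušek [16, Theorem 4]). *Let $\mathcal F$ be a family of nonempty sets whose dual shatter function is $o(J^s)$, where $s$ is a positive integer, and let $p\ge s$. Suppose that among any $p$ members of $\mathcal F$, some $s$ have a common point. Then there is $R$ such that every finite subfamily of $\mathcal F$ can be pierced by $R$ points.*

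The final count in the next proof resembles the argument for additivity of dp-rank in model theory [11].

**Theorem 5.1.** *Let $C$ be a compact convex semialgebraic set that is not a shadow. Then $\nu(C^m)\ge m$ for all $m\ge1$.*

**Proof:** Put $q=\nu(C^m)$. If $q=0$, then $C$ is a finite union of shadows, contrary to Lemma A in the Appendix. So $q\ge1$, and by (F1) we have $C^m=\bigcup_{u\in V}D_u$ for a semialgebraic family of shadows indexed by $V\subseteq\mathbb R^q$. Let $D_u^i\subseteq C$ be the projection of $D_u$ onto the $i$th factor. These sets are shadows of pencils of one fixed order.

**Step 1: counting patterns.** For $x_1,\dots,x_J\in C$, define
$$\Pi(u):=\{(i,j)\mid x_j\in D_u^i\}.$$
By quantifier elimination, $\Pi(u)$ is determined by the signs of $O(J)$ polynomials in $u$ of bounded degree. By (F4), $\Pi$ takes at most $cJ^q$ values, where $c$ depends neither on $J$ nor on the points.

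For $x\in C$, put $F_x:=\{(i,u)\mid x\in D_u^i\}$. These sets are nonempty, and their dual shatter function is at most $mcJ^q=o(J^{q+1})$.

**Step 2: choosing the points.** We claim that for each $J\ge q+1$ there are $J$ distinct points of $C$ such that no $D_u^i$ contains $q+1$ of them.

If this fails for some $J$, then Lemma 5.1 applies to the sets $F_x$ with $s=q+1$ and $p=J$. Every finite subset of $C$ is then covered by $R$ of the sets $D_u^i$, with $R$ fixed. By Lemma A, $C$ is a shadow, a contradiction.

**Step 3: covering a grid.** Take $x_1,\dots,x_J$ as in Step 2. Each of the $J^m$ points $(x_{j_1},\dots,x_{j_m})$ lies in some $D_u$, and then $(i,j_i)\in\Pi(u)$ for all $i$. For each $i$, a pattern contains at most $q$ pairs $(i,j)$. So one pattern accounts for at most $q^m$ grid points, and
$$J^m\le q^mcJ^q.$$
Letting $J\to\infty$ gives $m\le q$. □

Let $\mathrm{COP}_n:=\{A\in\mathbb S^n\mid\xi^{\mathsf T}A\xi\ge0\text{ for all }\xi\ge0\}$. Let $\mathrm{CP}_n$ be the convex cone generated by the matrices $\xi\xi^{\mathsf T}$ with $\xi\ge0$. By [4], $\mathrm{COP}_5$ is not a shadow. By duality, neither is $\mathrm{CP}_5$. We now find quadratically many independent copies of these cones inside the cones of order $n$.

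**Theorem 5.2.** *Let $n\ge10$, and let $\mathcal K$ be $\mathrm{COP}_n$ or $\mathrm{CP}_n$. Then*
$$2\lfloor n/10\rfloor\le\operatorname{cb}(\mathcal K)\le\big\lceil\sqrt{2n(n+1)}\,\big\rceil.$$

**Proof:** The upper bound is Corollary 3.1(i). For the lower bound, pad with zero rows and columns and use Lemma 2.1(i) to reduce to $n=10p$. By (2), it suffices to show that $\nu(\mathcal K)\ge p^2$.

Let $\mathcal B$ be the box of matrices in $\mathbb S^5$ with all entries in $[-\frac15,\frac15]$. The compact sets $\mathrm{COP}_5\cap\mathcal B$ and $\mathrm{CP}_5\cap\mathcal B$ are not shadows, because their conic hulls are not. Write $\xi\in\mathbb R^n$ as $(x_1,\dots,x_p,y_1,\dots,y_p)$ with blocks in $\mathbb R^5$.

**Case 1: $\mathcal K=\mathrm{COP}_n$.** For $\mathbf A=(A_{ab})\in(\mathbb S^5)^{p\times p}$, let $Q_{\mathbf A}\in\mathbb S^n$ be the matrix of the form
$$\|\xi\|^2+2\sum_{a<a'}(e^{\mathsf T}x_a)(e^{\mathsf T}x_{a'})+2\sum_{b<b'}(e^{\mathsf T}y_b)(e^{\mathsf T}y_{b'})+2\sum_{a,b}x_a^{\mathsf T}(A_{ab}-I)y_b.$$
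We use the shifting argument of Motzkin and Straus [18]. Take two coordinates in different $x$-blocks, or in different $y$-blocks. The corresponding $2\times2$ principal submatrix consists of ones, so the form is affine when mass is moved from one coordinate to the other.

A minimizer on the unit simplex with minimal support therefore has at most one nonzero $x$-block and at most one nonzero $y$-block. So $Q_{\mathbf A}$ is copositive if and only if, for all $a,b$,
$$\|x-y\|^2+2x^{\mathsf T}A_{ab}y\ge0\qquad\text{for all }x,y\ge0.\tag{8}$$
With $s=\frac12(x+y)$ and $\delta=\frac12(x-y)$, the left side equals
$$2s^{\mathsf T}A_{ab}s+4\|\delta\|^2-2\delta^{\mathsf T}A_{ab}\delta.$$
Matrices in $\mathcal B$ have operator norm at most one. So for $A_{ab}\in\mathcal B$, condition (8) holds if and only if $A_{ab}\in\mathrm{COP}_5$.

Thus $(\mathrm{COP}_5\cap\mathcal B)^{p^2}$ is the intersection of a box with an affine preimage of $\mathrm{COP}_n$. Lemma 2.1(i) and Theorem 5.1 give $\nu(\mathrm{COP}_n)\ge p^2$.

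**Case 2: $\mathcal K=\mathrm{CP}_n$.** Let $H_{ab}:\mathbb R^5\to\mathbb R^n$ send $v$ to the vector with $x_a=y_b=v$ and all other blocks zero. For $Z_{ab}\in\mathbb S^5$, put
$$W:=\sum_{a,b}H_{ab}Z_{ab}H_{ab}^{\mathsf T}.$$
If all $Z_{ab}\in\mathrm{CP}_5$, then $W\in\mathrm{CP}_n$.

Conversely, let $W$ be a sum of matrices $\xi\xi^{\mathsf T}$ with $\xi\ge0$. The zero blocks of $W$ force each $\xi$ to be supported in one $x$-block and one $y$-block, so $\xi^{\mathsf T}Q_{\mathbf 0}\xi=\|x-y\|^2$ for those blocks $x,y$. Since $H_{ab}^{\mathsf T}Q_{\mathbf 0}H_{ab}=0$, we have $\langle Q_{\mathbf 0},W\rangle=0$. Hence each $\xi$ has the form $H_{ab}v$ with $v\ge0$. The $(x_a,y_b)$ block of $W$ is $Z_{ab}$, so $Z_{ab}\in\mathrm{CP}_5$.

Thus $(\mathrm{CP}_5)^{p^2}$ is a linear preimage of $\mathrm{CP}_n$. Intersect with $\mathcal B^{p^2}$ and conclude as in Case 1. □

## 6 Application to rank optimization problems

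For $1\le r<m\le n$, consider
$$\mathcal E_n:=\{(X,t)\in\mathbb S^n_+\times\mathbb R\mid\operatorname{rank}X\le t\},$$
$$\mathcal R^+_{n,r}:=\{X\in\mathbb S^n_+\mid\operatorname{rank}X\le r\},\qquad\mathcal R_{m,n,r}:=\{X\in\mathbb R^{m\times n}\mid\operatorname{rank}X\le r\}.$$
The reformulation in [14, Section 6] amounts to the following $n$-representation of $\mathcal E_n$:
$$W\succeq0,\qquad\operatorname{tr}W\le t,\qquad(X,W-I)\in\Omega_n.\tag{9}$$
We show that its order is optimal, and that a rank *constraint* can need much less.

**Theorem 6.1.** *For $1\le r<m\le n$,*
$$\operatorname{cb}(\mathcal E_n)=n,\qquad\operatorname{cb}(\mathcal R^+_{n,r})=\big\lceil2\sqrt{r(n-r)}\,\big\rceil,\qquad\operatorname{cb}(\mathcal R_{m,n,r})=\big\lceil2\sqrt{r(m-r)}\,\big\rceil.$$
*All three values are attained by representations of size polynomial in $n$.*

**Proof:** **Lower bounds.** Two distinct orthogonal projectors of rank $r$ have different ranges, so their midpoint has rank greater than $r$. Lemma 2.1(ii) gives $\nu(\mathcal R^+_{n,r})\ge r(n-r)$. Using $m\times m$ projectors padded with zero columns gives $\nu(\mathcal R_{m,n,r})\ge r(m-r)$. The section $t=\lfloor n/2\rfloor$ gives $\nu(\mathcal E_n)\ge\lfloor n^2/4\rfloor$, which exceeds $\lfloor(n-1)^2/4\rfloor$. Now apply (2).

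**Upper bounds.** For $\mathcal E_n$, use (9). For the other two sets, we parametrize the column space by $q:=r(m-r)$ scaled plane rotations, following the Givens scheme used in [12].

For $u\in\mathbb R$, let $G_i(u)$ act on coordinates $i-1$ and $i$ of $\mathbb R^m$ by
$$\begin{bmatrix}1-u^2&2u\\-2u&1-u^2\end{bmatrix},$$
and fix the other coordinates. This map is invertible. It can annihilate coordinate $i$ of any given vector, because $-2u\alpha+(1-u^2)\beta$ has a zero in $[-1,1]$ for all real $\alpha,\beta$.

In stage $j=1,\dots,r$, apply $G_{m-r+j},G_{m-r+j-1},\dots,G_{j+1}$ in this order, each with its own parameter. Let $G(u)$, with $u\in\mathbb R^q$, be the product of all stages. We claim that
$$\operatorname{rank}X\le r\iff\text{the last }m-r\text{ rows of }G(u)X\text{ vanish for some }u.$$

The implication from right to left follows from invertibility. For the converse, take an $r$-dimensional subspace containing the range of $X$. By dimension counting, it has a basis $v_1,\dots,v_r$ with $v_j$ supported in the first $m-r+j$ coordinates. Choose the parameters of stage $j$ to clear coordinates $m-r+j,\dots,j+1$ of the current $v_j$. This stage involves only coordinates $j,\dots,m-r+j$. It therefore fixes the earlier vectors, which are by now supported in the first $j-1$ coordinates, and it preserves the support bounds of the later ones. At the end, all the vectors are supported in the first $r$ coordinates. This proves the claim.

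Introduce the intermediate rows in the computation of $G(u)X$ as variables. Each rotation needs $O(n)$ multiplications by its parameter. As in the proof of Theorem 3.1, these are expressed by $O(nq)$ LMIs of order at most three and one block of order $\lceil2\sqrt q\rceil$. For $\mathcal R^+_{n,r}$, take $m=n$ and add $X\in\mathbb S^n_+$. □

The value of $\operatorname{cb}(\mathcal R_{m,n,r})$ does not depend on $n$. This changes when the CQ of [14] is required.

**Theorem 6.2.** *Let $1\le r<m\le n$.*

*(i) Every subregular $k$-representation of $\mathcal R_{m,n,r}$ satisfies $\frac12k(k+1)>r(m+n-2r)$.*

*(ii) We have $\operatorname{cb}_{\rm sr}(\mathcal R_{m,n,r})\le\lceil2\sqrt{r(m+n)}\rceil$ and $\operatorname{cb}_{\rm sr}(\mathcal R^+_{n,r})\le\lceil2\sqrt{rn}\rceil$.*

*In particular, for $r\le m/2$,*
$$\sqrt{2rn}-1<\operatorname{cb}_{\rm sr}(\mathcal R_{m,n,r})\le\big\lceil2\sqrt{2rn}\,\big\rceil.$$

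**Proof:** (i) By Theorem 6.1, $k\ge2$. Near the matrix with upper left block $I_r$ and all other entries zero, $\mathcal R_{m,n,r}$ is the graph
$$X_{22}=X_{21}X_{11}^{-1}X_{12}.$$
So $\mathrm{II}(D,D)=2D_{21}D_{12}$, and $\ker\mathrm{II}$ is given by $D_{21}=0$ and $D_{12}=0$. Its codimension is $r(m-r)+r(n-r)$. Apply Theorem 4.1(ii).

(ii) Let $p=m+n$ in the rectangular case and $p=n$ in the semidefinite case. Put $k=\lceil2\sqrt{pr}\rceil$, $a=\lfloor k/2\rfloor$ and $b=\lceil k/2\rceil$, so that $ab\ge pr$. The variables are $V\in\mathbb R^{p\times r}$, $W\in\mathbb S^p$, $M\in\mathbb S^b$ and $M'\in\mathbb S^a$. Let $U\in\mathbb R^{b\times a}$ list the entries of $V$, padded with zeros. Require that the pair $(X,Y)$ in (5) lie in $\Omega_k$, and that
$$\begin{bmatrix}I&V^{\mathsf T}\\V&W\end{bmatrix}\succeq0,\qquad\operatorname{tr}W\le\operatorname{tr}M.$$
By Lemma 3.3, $\operatorname{tr}M=\|V\|_F^2$. So the feasible set is given by
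$$M=UU^{\mathsf T},\qquad M'=U^{\mathsf T}U,\qquad W=VV^{\mathsf T}.\tag{10}$$
The matrix $W$ ranges over $\mathcal R^+_{p,r}$. For $p=m+n$, its upper right $m\times n$ block ranges over $\mathcal R_{m,n,r}$.

It remains to prove subregularity. Take a point in a fixed bounded set, and let $\rho$ be the sum of the two distances on the right side of Definition 2.2. The map $(X,Y)\mapsto XY$ is Lipschitz on bounded sets and vanishes on $\Omega_k$. Hence (6) gives
$$M-UU^{\mathsf T}=O(\rho),\qquad M'-U^{\mathsf T}U=O(\rho).$$
Multiplying the matrix in the LMI by $[-V\ \ I]$ and its transpose gives $W-VV^{\mathsf T}\succeq-O(\rho)I$. The trace inequality gives $\operatorname{tr}(W-VV^{\mathsf T})\le O(\rho)$. Together these imply $W-VV^{\mathsf T}=O(\rho)$. Keeping $V$ and resetting the other variables by (10) thus yields a feasible point within distance $O(\rho)$.

Finally, $r\le m/2$ implies $m+n-2r\ge n$, so (i) gives $(k+1)^2>2rn$. The upper bound follows from (ii) and $m\le n$. □

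For $m=2$ and $r=1$, this is the gap between $2$ and $\sqrt{2n}-1$ stated in the introduction. The constants in Theorems 5.2 and 6.2 remain undetermined.

## Appendix

The proof below combines the factorization theorem of Gouveia, Parrilo and Thomas [8] with a rescaling of the kind used in [5].

**Lemma A.** *Let $C\subseteq\mathbb X$ be nonempty, compact and convex. Suppose there are $R$ and $N$ such that every finite subset of $C$ is covered by $R$ subsets of $C$, each the shadow of a pencil of order at most $N$. Then $C$ is a shadow.*

**Proof:** Let $\Lambda$ be the set of affine functions $\ell$ with $0\le\ell\le1$ on $C$. A *factorization of order $n$ on $F\subseteq C$* is a pair of maps $A:F\to\mathbb S^n_+$ and $B:\Lambda\to\mathbb S^n_+$ with $\ell(x)=\langle A(x),B(\ell)\rangle$ for all $x\in F$ and $\ell\in\Lambda$.

**Step 1: one shadow.** Let $\emptyset\ne\operatorname{Sh}(L)\subseteq C$, and put $Z:=\{w\mid L(w)\succeq0\}$. Take $w_0\in\operatorname{ri}Z$. The range of $L(w)$ lies in that of $L(w_0)$ for every $w\in Z$, hence for every $w\in\operatorname{aff}Z$. After restriction to $\operatorname{aff}Z$ and compression to this range, the LMI is strictly feasible.

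By strong semidefinite duality, for each $\ell\in\Lambda$ there are $B_\ell\succeq0$ and $\beta_\ell\ge0$ with
$$\ell(x)=\langle B_\ell,L(x,z)\rangle+\beta_\ell\qquad\text{for all }(x,z)\in Z.$$
For each $x\in\operatorname{Sh}(L)$, choose $z_x$ with $(x,z_x)\in Z$. Then $A(x)=\operatorname{Diag}(L(x,z_x),1)$ and $B(\ell)=\operatorname{Diag}(B_\ell,\beta_\ell)$ form a factorization on $\operatorname{Sh}(L)$ of order at most $N+1$.

**Step 2: bounded factors.** Let $F\subseteq C$ be finite and nonempty, and cover it by $R$ shadows as assumed. Combine their factorizations block diagonally, with $A(x)$ supported in one block whose shadow contains $x$. This gives a factorization on $F$ of order at most $n:=R(N+1)$.

Compress all factors to the sum of the ranges of the $A(x)$. Let $\bar A$ maximize the determinant on $\operatorname{conv}\{A(x)\mid x\in F\}$; it is positive definite. Replace $A(x)$ by $\bar A^{-1/2}A(x)\bar A^{-1/2}$ and $B(\ell)$ by $\bar A^{1/2}B(\ell)\bar A^{1/2}$, so that $\bar A$ becomes $I$.

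First-order optimality of $\bar A$ gives $\operatorname{tr}A(x)\le n$. Also $\operatorname{tr}B(\ell)=\langle\bar A,B(\ell)\rangle$ is an average of values of $\ell$ on $F$, so it is at most one. Pad the factors with zeros to order $n$.

**Step 3: compactness.** Consider the product space
$$\{A\in\mathbb S^n_+\mid\operatorname{tr}A\le n\}^C\times\{B\in\mathbb S^n_+\mid\operatorname{tr}B\le1\}^\Lambda,$$
which is compact by Tychonoff's theorem. By Step 2, the closed conditions $\ell(x)=\langle A(x),B(\ell)\rangle$ have the finite intersection property. So there is a factorization on all of $C$, and
$$C=\{x\mid\text{there is }A\in\mathbb S^n_+\text{ with }\ell(x)=\langle A,B(\ell)\rangle\text{ for all }\ell\in\Lambda\}.$$
Indeed, a point of the right side satisfies $\ell(x)\ge0$ for all $\ell\in\Lambda$, so it lies in $C$ by separation and compactness. The equations define an affine subspace in $(x,A)$, so finitely many of them suffice. Hence $C$ is a shadow. □
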